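\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Contractibility Condition\\
for Aggregation on Finite Weak Preference Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the following theorem, stated by Fang. If two
or more agents share a domain of weak preferences over finitely many
alternatives, and the domain carries a unanimous, anonymous, and face-monotonic
social welfare function, then each component of its order complex is
contractible. We consider the maps obtained when all agents but one report the
same fixed preference. One chain of inequalities shows that, on a connected
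domain, some composite of these maps is constant. Every map from a sphere
factors through that composite up to homotopy, and contractibility follows. The
only result we quote is the homotopy extension property.
\end{abstract}

\section{Introduction}

Topological social choice asks how the shape of a space of preferences limits
the ways of aggregating them. The subject began with the impossibility theorem
of Chichilnisky \cite{chichilnisky}, and Chichilnisky and Heal \cite{CH}
identified contractibility as the deciding condition. Weinberger
\cite{weinberger} showed that a connected finite CW complex must be contractible
if it has a continuous, unanimous, and anonymous rule for even one population
size $m\geq2$. Recently, Fang \cite{fang} ordered weak preferences by the face
relation of the braid arrangement and deduced the following discrete statement
from Weinberger's theorem.

\medskip
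\noindent\textbf{Theorem \ref{main}.}
\emph{Let $P$ be a set of weak preferences over a finite set of alternatives,
and let $m\geq2$. If some social welfare function $F\colon P^m\to P$ is
unanimous, anonymous, and face-monotonic, then each connected component of
$|\Delta(P)|$ is contractible.}
\medskip

Fang assumes that $P$ omits total indifference. We will not need this
assumption.

A second proof is available from universal algebra. Larose and Z\'adori
\cite[Theorem~3.2]{LZ} showed that a finite connected poset with an
order-preserving Taylor operation has trivial homotopy groups. A unanimous and
anonymous rule for $m\geq 2$ agents is a Taylor operation, so their result and
Whitehead's theorem imply Theorem~\ref{main}. Meyer and Opr\v{s}al
\cite[Section~3]{MO} present their argument and extend it. This is the work
closest to ours, and we take from it the idea of fixing all arguments of the
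operation but one. Some of its algebra becomes unnecessary when the operation is
anonymous. What remains is to dismantle the poset until it has no irreducible
elements, to apply Stong's rigidity lemma for such posets (\cite{stong}; see
\cite[Lemma~2.2]{MO}) to find a one-variable map that is not onto, to transfer
the operation to a smaller retract, and to compare homotopy groups by induction.

Our proof uses no dismantling, no rigidity lemma, and no induction over
retracts. It replaces them with one observation. Let $x\leq z$, and suppose that
a single agent reporting $z$ prevails when everyone else reports $x$. Then $z$
also prevails when everyone but a single agent reports $z$, and that agent
reports $x$. This lets us send any two comparable preferences to the same point
by composing maps of the form $F(\,\cdot\,,c,\dots,c)$, and so shrink a
connected domain to a point (Lemma~\ref{constant}).

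That lemma is the contribution of this paper. Once it is available,
Weinberger's theorem is not needed, and the remaining topology is classical and
short enough to prove in full. The description of $|\Delta(P)|$ by step
functions is due to Besser \cite{besser}, Drinfeld \cite{drinfeld}, and Grayson
(see \cite{drinfeld}). Lemma~\ref{factor} is a form, without base points or
groups, of Eckmann's observation that a mean of $m$ variables provides division
by $m$ in homotopy groups \cite{eckmann}. The final extension over a cone is the
standard one \cite[Lemma~4.7]{hatcher}.

Section~\ref{background} gives the definitions and extends order-preserving maps
to the realization. Section~\ref{proof} proves the two lemmas and then the
theorem.

\section{Weak Preferences and Order Complexes}\label{background}

In this section, we fix terminology and describe the realization of a domain in
a form to which a social welfare function can be applied directly.

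A \emph{weak preference} is a complete and transitive relation on a finite set
of alternatives. We write $x\leq y$, and call $x$ a \emph{face} of $y$, if every
strict comparison made by $x$ is also made by $y$. Any set $P$ of weak
preferences is thus a finite poset. We order $P^m$ coordinatewise.

\begin{defn}
A \emph{social welfare function} for $m$ agents is a map $F\colon P^m\to P$. It
is \emph{unanimous} if $F(x,\dots,x)=x$ for all $x\in P$, \emph{anonymous} if
permuting its arguments never changes its value, and \emph{face-monotonic} if it
is order-preserving.
\end{defn}

\begin{defn}
The \emph{order complex} $\Delta(P)$ of a finite poset $P$ has the chains of $P$
as its simplices. Its \emph{realization} $X=|\Delta(P)|\subseteq\mathbb{R}^P$ is
the set of probability vectors whose support is a chain.
\end{defn}

A poset is \emph{connected} if its comparability graph is connected. Finite
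products and order-preserving images of connected posets are connected. The
components of $X$ are the path-connected spaces $|\Delta(C)|$, where $C$ runs
over the components of $P$.

Consider a point of $X$ with positive weights $\lambda_0,\dots,\lambda_q$ on a
chain $x_0<\dots<x_q$. We identify it with the function $[0,1)\to P$ that takes
the values $x_0,\dots,x_q$ on consecutive intervals $[a,b)$ of lengths
$\lambda_0,\dots,\lambda_q$. Then $X$ is the set of all nondecreasing,
right-continuous step functions $[0,1)\to P$, and the elements of $P$ are the
constant functions.

\begin{lem}\label{extension}
Every order-preserving map $G\colon P^r\to P$ extends to a continuous map
$G\colon X^r\to X$ by the formula
\[
G(u_1,\dots,u_r)(t)=G\bigl(u_1(t),\dots,u_r(t)\bigr).
\]
\end{lem}

\begin{proof}
The right side is a nondecreasing, right-continuous step function of $t$. For
continuity, let $d(u,v)$ be the length of $\{t\mid u(t)\neq v(t)\}$. List $P$ as
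$p_1,\dots,p_N$ compatibly with its order, and let $s_j(u)$ be the total weight
that $u$ gives to $p_1,\dots,p_j$, with $s_0=0$. Then $u$ equals $p_j$ exactly
on $[s_{j-1}(u),s_j(u))$, so
\[
\max_j|s_j(u)-s_j(v)|\leq d(u,v)\leq\sum_j|s_j(u)-s_j(v)|.
\]
Hence the metric $d$ induces the usual topology on $X$. Finally, the formula for
$G$ gives $d\bigl(G(u_1,\dots,u_r),G(v_1,\dots,v_r)\bigr)\leq\sum_i d(u_i,v_i)$.
\end{proof}

Since the extension is defined pointwise, it respects composition and takes
constant maps to constant maps. For the same reason, it preserves unanimity and
anonymity.

\section{The Topological Condition for Social Aggregation}\label{proof}

In this section, we prove one lemma about the poset and one about its
realization, and then combine them. In both lemmas, $P$ is a nonempty finite
connected poset, $X=|\Delta(P)|$, $m\geq2$, and $F\colon P^m\to P$ is unanimous,
anonymous, and order-preserving. For $c\in P$, define
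\[
g_c(x)=F(x,c,\dots,c).
\]
The map $g_c\colon P\to P$ is order-preserving and fixes $c$. For every
$x\in P$, and hence for every $x\in X$, we have
\begin{equation}\label{identities}
F(x,\dots,x)=x,\qquad F(c,\dots,c,x,c,\dots,c)=g_c(x),
\end{equation}
where the lone $x$ may stand in any position.

\begin{lem}\label{constant}
There are $c_1,\dots,c_\ell\in P$ such that
$g_{c_1}\circ\dots\circ g_{c_\ell}$ is constant.
\end{lem}

\begin{proof}
Let $w\colon P\to P$ be such a composite whose image has the fewest elements.
Suppose that $w$ is not constant. Since $w(P)$ is connected, it contains
elements $x<y$. We have $g_x(y)\leq F(y,\dots,y)=y$ and $g_x(x)=x$, so
\[
y\geq g_x(y)\geq g_x^2(y)\geq\dots\geq x.
\]
By finiteness, some $z=g_x^j(y)$ satisfies $g_x(z)=z$. Since $x\leq z$ and
$m\geq2$,
\[
z=F(z,x,\dots,x)=F(x,\dots,x,z)\leq F(x,z,\dots,z)\leq F(z,\dots,z)=z.
\]
Thus $g_z(x)=z=g_z(z)$, and $g_z\circ g_x^j$ sends both $x$ and $y$ to $z$. The
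composite $g_z\circ g_x^j\circ w$ therefore has a smaller image than $w$, a
contradiction.
\end{proof}

For the second lemma, we recall the homotopy extension property
\cite[Proposition~0.16]{hatcher}: if $D$ is a subcomplex of a CW complex $S$ and
$\alpha\colon S\to X$ is continuous, then every homotopy starting at $\alpha|_D$
extends to a homotopy starting at $\alpha$. We need it only when $D$ is a closed
round cap in a sphere.

\begin{lem}\label{factor}
Let $c\in P$ and $k\geq1$. Every continuous map $\alpha\colon S^k\to X$ is
homotopic to $g_c\circ\beta$ for some continuous map $\beta\colon S^k\to X$.
\end{lem}

\begin{proof}
Choose pairwise disjoint closed round caps $B_1,\dots,B_m$ of positive radius in
$S^k$, one for each agent. The complementary cap
$D_i=S^k\setminus\operatorname{int}B_i$ is contractible and $X$ is
path-connected, so $\alpha|_{D_i}$ is homotopic to the constant map $c$.
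Extending this homotopy gives a map $\alpha_i\simeq\alpha$ that equals $c$ on
$D_i$.

Let $\beta$ equal $\alpha_i$ on $B_i$ for each $i$, and equal $c$ elsewhere. It
is continuous because $\alpha_i=c$ on $\partial B_i$. At each point of $S^k$, at
most one of the maps $\alpha_i$ differs from $c$. Hence, by \eqref{identities}
and the continuity of $F$,
\[
\alpha=F(\alpha,\dots,\alpha)\simeq F(\alpha_1,\dots,\alpha_m)=g_c\circ\beta.
\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Let $P$ be a set of weak preferences over a finite set of alternatives, and let
$m\geq2$. If some social welfare function $F\colon P^m\to P$ is unanimous,
anonymous, and face-monotonic, then each connected component of $|\Delta(P)|$ is
contractible.
\end{thm}

\begin{proof}
First, let $C$ be a component of $P$. The set $F(C^m)$ is connected and contains
$C$ by unanimity, so it equals $C$. Restricting $F$ to $C^m$, we may assume that
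$P$ is connected.

Next, let $\alpha\colon S^k\to X$ be continuous, with $k\geq1$. Take
$c_1,\dots,c_\ell$ from Lemma~\ref{constant}. Applying Lemma~\ref{factor} to
them in turn gives
\[
\alpha\simeq g_{c_1}\circ\beta_1\simeq g_{c_1}\circ g_{c_2}\circ\beta_2
\simeq\dots\simeq g_{c_1}\circ\dots\circ g_{c_\ell}\circ\beta_\ell.
\]
The last map is constant, so $\alpha$ extends continuously over the ball bounded
by $S^k$. The same holds for $k=0$, because $X$ is path-connected.

Finally, form the simplicial cone on $\Delta(P)$ with a new apex $v$. We extend
the identity of $X$ to a continuous map $\rho$ from this cone to $X$. Choose
$\rho(v)$ arbitrarily, and treat the simplices $\sigma\cup\{v\}$, with $\sigma$
a nonempty chain, in order of increasing dimension. The boundary of each is a
sphere on which $\rho$ is already defined, so $\rho$ extends over the simplex by
the previous paragraph. The homotopy $(x,t)\mapsto\rho\bigl((1-t)x+tv\bigr)$
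contracts $X$ to the point $\rho(v)$.
\end{proof}

\begin{rem}
The proof applies to every finite poset, and it uses anonymity only through
\eqref{identities}. It is therefore enough to require anonymity at the profiles
in which all agents but one agree. In universal algebra, a map satisfying
\eqref{identities} is called a weak near-unanimity operation. Our argument does
not directly treat the general Taylor operations of \cite{LZ}, or the general
continuous rules of \cite{weinberger}.
\end{rem}

\end{document}
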